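# BlindMask: Certifiably Robust Patch Defense with Masks That Adapt to the Image

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchCleanser certifies any image classifier against an adversarial patch by checking its predictions under all pairs of masks from a fixed grid. To keep the grid small, the masks are made much larger than the patch, on the object as well as on the background. We ask whether masks can instead be fitted to the image, although the attacker controls part of the image that would guide them.

We show that they can. Given any locally computed evidence map, our defense BlindMask uses masks that hide at most $1/k$ more evidence than two patches do, out of a total of one. On $n\times n$ images it needs $k^4(\log^* n)^{O(1)}$ model evaluations for certification and $k^2(\log^* n)^{O(1)}$ for inference, even under attack. Every fixed mask set with this precision needs $\Omega(n^4)$ evaluations for certification. We also prove that the factor $k^4$, a power of the iterated logarithm, and the locality of the evidence are each necessary. With a public random seed, the optimal expected certification cost is $\Theta(k^4)$ at every sufficiently high resolution, and robustness holds for every seed.

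## 1 Introduction

A patch attacker replaces one region of an image with arbitrary content [1]. PatchCleanser, by Xiang, Mahloujifar, and Mittal [2], defeats this attacker on every image that stays correctly classified under any two masks from a covering set. It places no condition on the classifier's architecture.

**Limitation of prior works: masks that ignore the image.** Against a $32\times32$ patch, PatchCleanser's default masks are $64\times64$. One such mask can erase an object of which two patches could cover only half. Masks of exactly the patch size avoid this loss, but a $224\times224$ image has hundreds of millions of pairs of them. Later masking defenses [3, 4, 5, 6] also fix their mask positions in advance.

**The difficulty: the attacker can steer adaptive masks.** We would like fine masks on the object and coarse masks on the background. If we derive them from a saliency map, the patch changes the map, and the masks used at test time are no longer those that were certified. We could recompute the masks after erasing each pair of candidate patches. That is sound, but it may give a different mask for every pair, which saves nothing.

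Our question is therefore: *can masks be fitted to the image without losing the certificate, and at what cost?*

**BlindMask: placing a mask without looking under it.** For each pair of candidate patches, BlindMask pushes their edges outward, reading only the evidence outside both. The edges stop at positions chosen by a stable selection rule, so that almost all pairs end up sharing masks. The evidence only places the masks. All predictions come from an arbitrary classifier, and a poor evidence map cannot make a certificate wrong.

Table 1 gives our answer. Here $\log^* n$ counts the logarithms needed to bring $n$ down to at most one.

*Table 1. Evaluations needed to certify an $n\times n$ image against a $p\times p$ patch with excess hidden evidence at most $1/k$, for $n\ge6p$ and $40<k\le8p$.*

| Masks are chosen | Upper bound | Lower bound |
|---|---|---|
| in advance | $O(n^4)$ [2] | $\Omega(n^4)$ |
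| from an arbitrary saliency map | $O(n^4)$ [2] | $\Omega(p^4)$ |
| from local evidence, deterministically | $k^4(\log^*n)^{O(1)}$ | $\Omega(k^4+\sqrt{\log^*p})$ |
| from local evidence and a public seed | $O(k^4)$ in expectation | $\Omega(k^4)$ |

Our contributions are the following.

- We design an image-adaptive masking defense for any classifier and prove its robustness and cost (Section 3).
- We prove the lower bounds of Table 1 for masks of arbitrary shape and arbitrary inference algorithms (Section 4).
- We extend the defense to multiple patches and to polygons of unknown pose, and show that attack detection needs no iterated logarithm (Section 5).

## 2 Problem Formulation

This section defines the model, the attacker, and our objectives.

### 2.1 Image Classification Model

An image $x$ assigns a color in $[0,1]^C$ to each pixel of $\Omega=\{1,\dots,n\}^2$. A classifier $\mathbb F$ is any map from images to a label set $\mathcal Y$ with $|\mathcal Y|\ge2$. A *mask* is a set $T\subseteq\Omega$, and $x\setminus T$ is the image with $T$ colored black.

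An *evidence map* gives each image weights $w_x:\Omega\to[0,\infty)$. We write $w_x(S)$ for the total weight of $S$. The map is *local* if $w_x(u)$ depends only on $u$ and the color of $x$ at $u$. Evidence is local unless we say otherwise. A map with receptive radius $a$, such as an edge detector or a shallow network, is handled by enlarging the patch by $a$ on every side.

An image is *admissible* if $w_x(\Omega)\le1$. This fixes the scale for the clean images that we certify. Attacked images may carry any amount of evidence.

### 2.2 Threat Model

Let $\mathcal R$ be the set of $p\times p$ squares in $\Omega$, and put $N=n-p+1$, so that $|\mathcal R|=N^2$. The set $\mathcal A(x)$ consists of the images that agree with $x$ outside some $r\in\mathcal R$. The attacker knows the classifier, the evidence map, the defense, and any seed.

### 2.3 Defense Objective

**Definition 1 (sound certificate).** A *masking certificate* assigns a set $\mathcal C(x)$ of masks to each admissible image $x$. The pair $(x,y)$ *passes* if $\mathbb F(x\setminus T)=y$ for all $T\in\mathcal C(x)$. The certificate is *sound* if, for every $\mathbb F$, some defended model $\mathbb D$ outputs $y$ on all of $\mathcal A(x)$ whenever $(x,y)$ passes.

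Certification costs $|\mathcal C(x)|$ evaluations. Two-mask correctness [2] is the case where $\mathcal C(x)$ consists of all unions of two grid masks. We will see that hiding two patches is unavoidable (Lemma 5), so we measure what is hidden beyond them.

**Definition 2 (slack).** A certificate has *slack* $\delta$ if, for every admissible $x$ and $T\in\mathcal C(x)$, there are $r,r'\in\mathcal R$ with
$$r\cup r'\subseteq T\qquad\text{and}\qquad w_x\big(T\setminus(r\cup r')\big)\le\delta .$$

We seek a small sound certificate with slack $\delta=1/k$, where $k\ge2$. Suppose, for example, that hiding additional pixels lowers the classifier's margin by at most their evidence. Such a certificate then accepts every admissible image that PatchCleanser with patch-sized masks accepts with margin above $\delta$. Our theorems do not use this assumption.

## 3 BlindMask Design

We first identify the adaptive rules that are safe (Sections 3.1 and 3.2). We then build one with few masks (Sections 3.3 and 3.4) and assemble the defense (Section 3.5).

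### 3.1 Blind Mask Rules

**Definition 3 (blind rule).** A *blind rule* assigns a mask $T(r,r';x)\supseteq r\cup r'$ to every image $x$ and all $r,r'\in\mathcal R$. The mask is symmetric in $r,r'$ and depends on $x$ only through the values of $w_x$ outside $r\cup r'$. Its certificate is
$$\mathcal C(x)=\{T(r,r';x):r,r'\in\mathcal R\}.$$

The cost is the number of *distinct* masks in this set.

### 3.2 Robust Prediction and Certification

We adapt the challenger game of [2, Appendix B] so that it is played by groups of patch positions, called *cells*. For an input $x'$, write
$$\hat y(r,r')=\mathbb F\big(x'\setminus T(r,r';x')\big),$$
and call $\hat y(r,r)$ the *label* of $r$. A *match* between cells $B,B'$ evaluates $\hat y$ on $B\times B'$, using one model call per distinct mask. It discards every position involved in an entry that differs from its own label.

> **Algorithm 1: BlindMask prediction**
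>
> 1. Let $\mathcal R'=\{r\in\mathcal R:w_{x'}(\Omega\setminus r)\le1\}$, and partition $\mathcal R'$ into cells.
> 2. Play each cell against itself.
> 3. While two cells have survivors with different labels, play them against each other.
> 4. Return the survivors' label, or $\mathbb F(x')$ if nothing survives.

**Theorem 1.** *For every blind rule and every partition into $M$ cells, Algorithm 1 plays at most $2M$ matches. If $(x,y)$ passes, the algorithm returns $y$ on every $x'\in\mathcal A(x)$.*

*Proof.* If $r\in B$ and $r'\in B'$ both survive a match, both have label $\hat y(r,r')$. Hence after Step 2 the survivors within a cell share a label. For the same reason, each match in Step 3 removes all survivors of at least one cell. This bounds the number of matches, and all final survivors share a label.

Let $x'$ agree with $x$ outside $r^*$. By locality and admissibility, $r^*\in\mathcal R'$. By blindness, $T(r^*,r';x')=T(r^*,r';x)$ for every $r'$. This mask belongs to $\mathcal C(x)$ and covers $r^*$, so it produces the same masked image from $x$ and from $x'$. Thus $\hat y(r^*,r')=y$ for all $r'$, and $r^*$ survives with label $y$. ∎

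### 3.3 Adaptive Mask Generation

Let $\sigma$ be a nonnegative vector on an ordered finite set, with total mass $|\sigma|$. Lay its masses consecutively along $[0,|\sigma|]$. The *slice* $\sigma[s,t]$ keeps the part of each mass that falls in $[s,t]$. In particular,
$$\sigma[0,t](c)=\min\Big\{\sigma(c),\ \big(t-\textstyle\sum_{c'<c}\sigma(c')\big)_+\Big\}.\tag{1}$$

A *selector* $g$ maps each probability vector on $\{1,\dots,n+1\}$ to an *interior point*: an integer between the least and greatest points of its support, inclusive.

**The edge rule.** Put $\tau=\delta/8$ and $U=r\cup r'$. If the last column of $r$ is $b$, define
$$\sigma(c)=\begin{cases}0&c\le b,\\ w_x(\text{column } c\setminus U)&b<c\le n,\\ \tau&c=n+1.\end{cases}$$
Move the right edge of $r$ to column $g(\sigma[0,\tau]/\tau)-1$. Treat its other three edges in the same way after reflecting or transposing the image, and do the same for $r'$. All eight moves use the original $U$. The mask $T(r,r';x)$ is the union of the two resulting rectangles.

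**Lemma 1.** *For every selector, the edge rule is blind and has slack $\delta$.*

*Proof.* The rule is symmetric and reads no weight in $U$. The selected column $c$ is at least the first support point, so $c>b$ and the edge does not move inward. It is at most the last support point of $\sigma[0,\tau]$, so $\sum_{c'<c}\sigma(c')<\tau$. Hence $T\setminus U$ lies in eight strips, each with evidence less than $\tau$ outside $U$. ∎

We next show that the selector receives only a few groups of similar inputs. An *$\eta$-band* is the set of probability vectors $\mu$ with $\mu^-\le\mu\le\mu^+$, for some nonnegative vectors satisfying $|\mu^+|-|\mu^-|\le\eta$.

**Lemma 2.** *Let the weights $w$ have total at most $W$, and let $0<\eta\le1/2$. Then $\mathcal R$ can be partitioned into at most $(128kW/\eta+1)^2$ cells with the following property. For any cells $B,B'$ and each of the eight edges, the selector's inputs over all $(r,r')\in B\times B'$ lie in one $\eta$-band.*

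*Proof.* Put $\rho=\eta\tau/8$. Charge the step that moves a patch's first column from $a$ to $a+1$ the total weight of columns $a$ and $a+p$. The charges sum to at most $2W$. Scan the positions, closing an interval whenever the next step would raise its internal charge above $\rho$. Each closed interval and its following step cost more than $\rho$, so there are at most $2W/\rho+1=128kW/\eta+1$ intervals. Do the same for rows, and take products as cells.

Fix $B,B'$. Let $Z$ be the union of the rows and columns charged by their internal steps, so that $w(Z)\le4\rho$. A pixel outside $Z$ stays on the same side of each of the eight patch edges as $(r,r')$ ranges over $B\times B'$.

Consider the right edge of $r$; the others are identical. The pixels outside $Z$ and the extra column contribute a fixed vector $\sigma_0$. Thus $\sigma_0\le\sigma\le\sigma_0+\zeta$, where $\zeta$ lists the column sums of $w$ on $Z$. By (1),
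$$\sigma_0[0,\tau-4\rho]\ \le\ \sigma[0,\tau]\ \le\ \sigma_0[0,\tau]+\zeta .$$
The two bounds differ in mass by at most $8\rho=\eta\tau$. ∎

**Remark: sparse evidence.** Selecting the first support point gives slack zero. If only $t$ pixels carry evidence, cutting at every step of positive charge gives at most $(2t+1)^2$ cells, with one mask per pair of cells. For $t=5$ this is at most 7,381 masks at any resolution. On dense evidence, however, this selector can return a new column at every step.

### 3.4 Stable Selectors

We need a selector that takes few values on every band. With a seed, correlated sampling [7, 8] provides one.

**Lemma 3.** *There is a random selector whose number of values on any fixed $1/2$-band is at most a geometric random variable with success probability at least $1/2$.*

*Proof.* The seed is a sequence of independent uniform points $(c_i,h_i)$ in $\{1,\dots,n+1\}\times(0,1]$. A point is *under* $\mu$ if $h_i\le\mu(c_i)$. Let $g(\mu)$ be the column of the first point under $\mu$. Almost surely this is defined for all $\mu$, since each has an entry of at least $1/(n+1)$.

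Every value on the band comes from a point under $\mu^+$ that arrives no later than the first point under $\mu^-$. A nonempty $1/2$-band has $|\mu^-|\ge1/2$ and hence $|\mu^+|\le2|\mu^-|$. Each point under $\mu^+$ is therefore under $\mu^-$ with probability at least $1/2$, independently. ∎

Without a seed, we shrink the domain recursively, using the path embedding of the private algorithm TreeLog [9] (see also [10]). The recursion ends with one left-or-right decision per stage, which could create exponentially many outputs. We avoid this by making all these decisions against one common threshold.

**Lemma 4.** *For some $d=O(\log^*n)$ and $\eta=1/(12d(d+1))$, there is a deterministic selector with at most $16d^3$ values on every $\eta$-band.*

*Proof.* Let $n_0$ be the least power of two that is at least $n+1$. Let $n_{j+1}$ be the least power of two that is at least $\log_2n_j$. Define $d$ so that $n_{d-1}$ is the first term equal to 2. Put $\gamma=1/(4d)$ and $m_j=1-4j\gamma$.

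Stage $j$ receives a vector $\mu_j$ of mass $m_j$ on $\{0,\dots,n_j-1\}$. The vector $\mu_0$ is the input, reindexed and padded with zeros.

*Descending.* View the dyadic intervals as nodes of a binary tree, and call a node *heavy* if its mass exceeds $\gamma$. If some leaf is heavy, stop and output it. Otherwise, if some node has two heavy children, stop and output the first point of its right child. Break ties in a fixed order. Either output is an interior point. Stage $d-1$ always stops, since it has mass $4\gamma$ on two points.

If the stage does not stop, its heavy nodes form a path $v_0\supset\dots\supset v_h$ from the root. The last node has two light children, so $\mu_j(v_h)\le2\gamma$ and $h<\log_2n_j$. The *level* of a point is the largest $\ell$ such that $v_\ell$ contains it. Let $\lambda(\ell)$ be the mass at level $\ell$. Call a level $\ell<h$ *left* or *right* according to the side of $v_{\ell+1}$ on which its points lie. Set
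$$\mu_{j+1}=\lambda[\gamma,\ m_j-3\gamma],\qquad a_j=\text{the mass of }\lambda[0,\gamma]\text{ on left levels}.$$
If $\ell$ is at most the last support point of $\mu_{j+1}$, then $\mu_j(v_\ell)>3\gamma$. Consequently
$$\ell<h\qquad\text{and}\qquad\mu_j(v_{\ell+1})>2\gamma.\tag{2}$$

*Ascending.* Suppose that stage $J\le d-1$ stops. The $d$ thresholds $i\gamma/(d+1)$, for $1\le i\le d$, are spaced $3\eta$ apart. Each $a_j$ is within $\eta$ of at most one of them. Let $\theta$ be the first threshold that is farther than $\eta$ from all of $a_0,\dots,a_{J-1}$.

For $j=J-1,\dots,0$, let $\ell$ be the output of stage $j+1$. Stage $j$ outputs $\min v_{\ell+1}$ if $a_j>\theta$, and $\max v_{\ell+1}$ otherwise.

By induction, $\ell$ is an interior point of $\mu_{j+1}$. So (2) applies, and $\lambda[0,\gamma]$ is supported on levels at most $\ell$. If $a_j>\theta>0$, positive mass lies to the left of $v_{\ell+1}$. Otherwise $a_j<\gamma$, and positive mass lies to its right. Since $v_{\ell+1}$ also has positive mass, the output is an interior point of $\mu_j$.

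*Comparing two inputs.* For vectors of equal mass, let
$$\operatorname{dist}(\mu,\nu)=|(\mu-\nu)_+|=|(\nu-\mu)_+|.$$
Two members of an $\eta$-band have distance at most $\eta$.

Taking the same slice of both vectors does not increase distance. For a slice $[0,t]$, name the vectors so that the support of $\nu[0,t]$ ends last, at a point $c$. If both end at $c$, let $\nu[0,t]$ have the larger entry there. Before $c$ we have $\nu[0,t]=\nu$, so $(\mu[0,t]-\nu[0,t])_+\le(\mu-\nu)_+$. From $c$ onward the left side is zero. Trimming the other end is symmetric.

Suppose now that $\operatorname{dist}(\mu_j,\nu_j)\le\eta$ and that neither run stops at stage $j$. A node of mass above $2\gamma$ in one run is heavy in the other, so it lies on both paths. The last common node $v_e$ therefore has mass at most $3\gamma$ in both runs.

Merging all levels from $e$ onward thus leaves $\lambda[0,m_j-3\gamma]$ unchanged in each run. The merged vectors are images of $\mu_j$ and $\nu_j$ under the same map, so their distance is at most $\eta$. It follows that $\operatorname{dist}(\mu_{j+1},\nu_{j+1})\le\eta$, and that the two values of $a_j$ differ by at most $\eta$.

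*Counting outputs.* Take two inputs in one band with the same $J$, the same $\theta$, and the same output at stage $J$. At each earlier stage, their values of $a_j$ lie on the same side of $\theta$. By (2), the node $v_{\ell+1}$ used in the ascent lies on both paths. So their final outputs agree.

For each $J$, fix one input $\nu$ of the band that reaches stage $J$, if there is one. Every node that is heavy at this stage for any input of the band has $\nu_J$-mass above $\gamma-\eta\ge\gamma/2$. Nodes of such mass form a subtree with at most $2/\gamma$ leaves and at most $2/\gamma$ branching nodes. Hence there are at most $4/\gamma=16d$ stopping outputs at stage $J$. There are $d$ choices of $J$ and $d$ choices of $\theta$, giving $16d^3$ in total. ∎

### 3.5 The End-to-End Defense

**Theorem 2.** *For every local evidence map, the edge rule gives sound certificates with slack $1/k$ and the following costs.*

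1. *With the deterministic selector, every admissible $x$ has $|\mathcal C(x)|=O(k^4(\log^*n)^{32})$. Algorithm 1 uses $O(k^2(\log^*n)^{28})$ evaluations on every input.*
2. *With the seeded selector, every admissible $x$ has $\mathbb E|\mathcal C(x)|=O(k^4)$. Soundness and slack hold for every realization of the selector.*

*Proof.* Soundness and slack follow from Theorem 1 and Lemma 1. A mask is determined by its eight edges.

By Lemmas 2 and 4, each pair of cells gives at most $(16d^3)^8$ masks. Taking $W=1$, there are $O(k^2d^4)$ cells. This proves the first certification bound.

For inference, we must handle an attacker who fills the patch with evidence. Assume that $\mathcal R'$ is nonempty, and let $K$ be the intersection of its squares. This is already the intersection of a leftmost, a rightmost, a topmost, and a bottommost member. Hence $w_{x'}(\Omega\setminus K)\le4$. By blindness, setting the weights on $K$ to zero changes no mask with $r,r'\in\mathcal R'$. Apply Lemma 2 to these weights with $W=4$, and restrict its cells to $\mathcal R'$. Algorithm 1 then plays $O(k^2d^4)$ matches of $O(d^{24})$ evaluations each.

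For the seeded selector, take $\eta=1/2$. There are $O(k^4)$ pairs of cells, and they do not depend on the seed. By Lemma 3, each pair gives at most $G_1\cdots G_8\le\frac18\sum_iG_i^8$ masks, where each $G_i$ is geometric with success probability at least $1/2$. This has expectation $O(1)$. ∎

## 4 Optimality Analysis

We now compare BlindMask with every sound masking certificate.

### 4.1 Setup

Assume that $p\ge2$ and $n\ge6p$. Except in Theorem 4, a pixel whose first channel is $v$ has evidence $(2v-1)_+$. Any weights $w$ of total at most one are then realized by the gray image with values $(1+w)/2$. We describe these images by their weights.

Let $\varphi(x)=\max_{r,r'}w_x(r\cup r')$. Our proofs use only the following consequence of slack $\delta$:
$$w_x(T)\le\varphi(x)+\delta\qquad\text{for all }T\in\mathcal C(x).\tag{3}$$

**Lemma 5.** *Let $\mathcal C$ be sound. Let $x,\tilde x$ be admissible images without black pixels that agree outside $r\cup r'$. Then some mask in $\mathcal C(x)\cap\mathcal C(\tilde x)$ covers every pixel where they differ.*

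*Proof.* The image equal to $\tilde x$ on $r$ and to $x$ elsewhere lies in $\mathcal A(x)\cap\mathcal A(\tilde x)$. So no classifier can let $x$ and $\tilde x$ pass with different labels. This forces $x\setminus T=\tilde x\setminus\tilde T$ for some $T\in\mathcal C(x)$ and $\tilde T\in\mathcal C(\tilde x)$. Comparing black pixels gives $T=\tilde T$, and the images agree outside this mask. ∎

Recoloring $r\cup r'$ with the value $1/4$ shows that, for each of our gray images, every pair of patches is covered by a mask in $\mathcal C(x)$.

Call $r,r'$ *far* if no patch meets both. There are at least $N^2(N^2-(4p-3)^2)/2=\Omega(n^4)$ far pairs, and $\Omega(n^4)$ of them avoid the border. The *pins* of a far pair are two opposite corners of $r$ and two of $r'$. The only two patches that cover all four pins are $r$ and $r'$.

### 4.2 Fixed Masks and Non-local Evidence

**Theorem 3.** *A sound certificate that is independent of the image and has slack below $1/5$ contains $r\cup r'$ for every far pair. It therefore has $\Omega(n^4)$ masks.*

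*Proof.* Some mask $T$ covers $r\cup r'$. Suppose that it contains another pixel $u$. Put weight $1/5$ on $u$ and on each pin. Then $\varphi\le4/5$, while $T$ has weight one, contradicting (3). ∎

For $n=224$ and $p=32$, this is more than $4\times10^8$ masks. The proof needs the slack condition only on images with five evidence pixels, where the edge rule needs at most 7,381.

**Remark: the gap in certified accuracy.** On a gray background, color three pixels according to a uniformly random label. Place two at a uniformly random position, $p$ columns apart in one row. Place the third so that no patch covers it together with either of the others. Give each evidence $1/3$. With slack $1/4$, one always remains visible, so BlindMask certifies a classifier that reads it on every image. With PatchCleanser's stride $s$ and mask side $p+s-1$, one mask covers the first two pixels with probability at least $1-1/s$. A second mask then erases the label. Its certified accuracy is at most $1/s+1/|\mathcal Y|$ for every classifier.

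Adaptivity alone is not enough if a patch can change the evidence everywhere.

**Theorem 4.** *There is a non-local evidence map for which every sound certificate with slack below $1/40$ has $\Omega(p^4)$ masks on some image.*

*Proof.* Let $x$ be the constant image $1/2$. For each far pair avoiding the border, obtain $x_{r,r'}$ by recoloring $r\cup r'$ with $1/4$. Put $q=\lfloor p/2\rfloor$. The *guards* of a patch with first column $a$ and first row $b$ are
$$(a-1,\,b+q),\quad(a+p,\,b+q),\quad(a+q,\,b-1),\quad(a+q,\,b+p).$$
Give $x_{r,r'}$ evidence $1/5$ for each pin and $1/40$ for each of the eight guards. All other images have zero evidence.

Then $\varphi(x_{r,r'})=4/5$. By Lemma 5 and (3), $\mathcal C(x)$ contains a mask that covers $r\cup r'$ and none of the guards.

If two distinct patches are offset by less than $q$ in both coordinates, each covers a guard of the other. So a mask can contain at most $\lceil N/q\rceil^2$ patches while avoiding their guards. Each mask therefore serves $O((n/p)^4)$ of the $\Omega(n^4)$ pairs. ∎

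### 4.3 Local Evidence

Both factors in the certification bound of Theorem 2 are needed.

**Theorem 5.** *If $k\le8p$, there is an image on which every sound certificate with slack $1/k$ has at least $(k/16)^4$ masks.*

*Proof.* Spread weight one uniformly over two adjacent $2p\times2p$ squares, so that $\varphi=1/4$. Put $s=\lfloor8p/k\rfloor+1\le16p/k$. Place one patch in each square, at offsets in $[0,p]$ that are multiples of $s$. This gives at least $(p/s)^4\ge(k/16)^4$ pairs, and all must be covered.

A mask covering two of these pairs contains at least $2p^2+sp$ weighted pixels. Its weight is at least $1/4+s/(8p)>\varphi+1/k$, contradicting (3). ∎

The image does not depend on the certificate, so Theorem 5 also matches the seeded bound.

The last result uses the Erdős–Rado theorem [11], in the form stated in [12]. Let $\operatorname{twr}_1(a)=a$ and $\operatorname{twr}_{i+1}(a)=2^{\operatorname{twr}_i(a)}$. For $m>u\ge2$, color the $u$-subsets of a set of size at least $\operatorname{twr}_u(3mq\log_2q)$ with $q\ge2$ colors. Then some $m$-subset has all its $u$-subsets of one color.

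**Theorem 6.** *Every sound certificate with slack below $1/5$ has $\Omega(\sqrt{\log^*p})$ masks on some admissible image.*

*Proof.* Let $p$ be large and $t=\lfloor(\log^*p)/4\rfloor$. All evidence will lie in the first row, so we name pixels by their columns.

For $P=\{z_1<\dots<z_{3t}\}\subseteq\{p+1,\dots,2p\}$, let $x_P$ have weight $1/(5t)$ on each point of $P$. Also put weight $1/5$ on each of two *anchors*,
$$z_t-p+1\qquad\text{and}\qquad z_{2t+1}+p-1.$$
The anchors lie on opposite sides of $\{p+1,\dots,2p\}$. Two patches either miss an anchor or, by covering both, miss $z_{t+1},\dots,z_{2t}$. Thus $\varphi(x_P)\le4/5$. By (3), no mask in $\mathcal C(x_P)$ hides all the evidence.

For each mask of $\mathcal C(x_P)$ that leaves part of $P$ visible, record the rank in $P$ of the first visible point. Color $P$ by the set of recorded ranks. There are at most $2^{3t}$ colors, and $p\ge\operatorname{twr}_{3t}(36t^22^{3t})$ for large $p$. Hence there are $z_1<\dots<z_{4t}$ whose $3t$-subsets all have one color $J$.

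Let $P_s=\{z_{s+1},\dots,z_{s+3t}\}$, and fix $1\le s\le t$. The images $x_{P_0}$ and $x_{P_s}$ differ exactly at the following pixels:

- the two left anchors and $z_1,\dots,z_s$, all in the patch whose last column is $z_t$;
- the two right anchors and $z_{3t+1},\dots,z_{3t+s}$, all in the patch whose first column is $z_{2t+1+s}$.

By Lemma 5, the two certificates share a mask that covers all these pixels. It hides both anchors of $x_{P_0}$, so it leaves part of $P_0$ visible. Since it hides the symmetric difference of $P_0$ and $P_s$, the first visible point $z_i$ is the same in both sets. Its ranks are $i$ and $i-s$, and both belong to $J$.

Every $s\in\{1,\dots,t\}$ is therefore a difference of two members of $J$. This gives $|\mathcal C(x_{P_0})|\ge|J|\ge\sqrt{2t}$. ∎

## 5 Discussion

### 5.1 BlindMask against Multiple Patches and Other Shapes

**Multiple patches.** Theorem 1 does not use the shape of the regions in $\mathcal R$. Against $K$ squares, apply the edge rule to all $8K$ edges of two $K$-tuples, with $\tau=\delta/(8K)$. In Lemma 2 we now have $w(Z)\le4K\rho$, so we take $\rho=\eta\tau/(8K)$. For fixed $K$, certification needs $k^{4K}(\log^*n)^{O(K)}$ masks, or $O(k^{4K})$ in expectation with a seed.

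**Unknown pose.** A printed square seen in perspective is a convex quadrilateral. A seed handles such patches at a cost independent of the resolution.

**Theorem 7.** *Let $\mathcal R$ be any family of convex polygons with at most $s\ge3$ sides, let $0<\beta<1$, and take a sufficiently large $t=O(k(s\log s\log k+\log(1/\beta)))$. There is a seeded blind rule that, on each admissible image, has slack $1/k$ and $t^{O(s)}$ masks with probability at least $1-\beta$. It is sound for every seed.*

*Proof.* The seed gives each pixel an independent exponential variable $E_u$ of mean one. Call $u$ *protected* if $E_u<t\,w_x(u)$.

On the grid, write each $r$ in a fixed way as an intersection of open half-planes $H_i=\{f_i>0\}$, for $i\le s$. Given $r'$, let $S_i$ be the set of protected pixels outside $H_i\cup r'$. The affine functions that are nonpositive on $S_i$ form a polyhedral cone in $\mathbb R^3$. Fix $O(|S_i|^2+1)$ generators for it, depending only on $S_i$.

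By Carathéodory's theorem, $f_i$ is a nonnegative combination of at most three generators; choose the first such set. The union of their positive sets contains $H_i$ and avoids $S_i$. (This way of enclosing a half-plane follows [13].) Intersect these unions over $i$, do the same for $r'$, and let $T$ be the union of the two results. The rule is blind, and $T\setminus(r\cup r')$ contains no protected pixel.

The protected pixels are distributed as those hit by $\mathrm{Poisson}(t)$ independent draws from $w_x$, padded with a dummy point to total mass one. The sets $T\setminus(r\cup r')$ are given by a fixed Boolean formula in $8s$ half-planes, so they lie in a class of VC dimension $D=O(s\log s)$.

By the $\varepsilon$-net theorem [14], $O(k(D\log k+\log(1/\beta)))$ draws hit every member of weight at least $1/k$, with probability at least $1-\beta/2$. The number of draws lies in $[t/2,2t]$ with probability at least $1-\beta/2$. On both events the slack is at most $1/k$. A mask is determined by the traces of $2s$ half-planes on the protected pixels and by $2s$ choices of generators. Each has $t^{O(1)}$ possibilities. ∎

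### 5.2 BlindMask and Attack Detection

Defenses such as Minority Reports [15] may raise an alert instead of predicting. They need to hide only one patch at a time, and then the iterated logarithm disappears.

Let $L(a)$ be the evidence in the columns before $a$. For a patch with first column $a$, move its left edge to the least $c$ with $\lfloor4kL(c)\rfloor=\lfloor4kL(a)\rfloor$. Treat the other edges symmetrically. This reads nothing under the patch and hides less than $1/(4k)$ extra evidence per edge.

On an admissible image, each edge changes at most $4k$ times as the patch slides along its axis. So there are at most $(8k+1)^2$ masks. The detector alerts unless all masked predictions agree. If they are all correct on the clean image, the mask of the true patch still gives the correct label after an attack.

With two patches, the evidence *between* them cannot be counted from either border without reading under one of them. Theorem 6 shows that recovery must pay for this.

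### 5.3 Limitation and Future Work

Our results are theoretical. We have not measured which evidence maps improve certified accuracy on natural images. The constants in Theorem 2 are large, and for dense evidence they do not establish a saving at $224\times224$. We count model evaluations; generating the masks takes additional time polynomial in $n$.

For the seeded rules we bound only certification cost. An attacker who knows the seed may slow inference, although the output on a certified image cannot change. Our lower bounds concern Definition 1, in which the list of masks is not steered by the classifier's answers. Finally, the exact power of the iterated logarithm, between $1/2$ and $32$, remains open.

## 6 Related Work

### 6.1 Adversarial Patch Defenses

PatchCleanser [2] is the closest work, and Theorem 1 extends its two-mask argument and challenger game. Its successors improve training [3], share computation [4], change the tiling [5], or certify attacked inputs [6]. Yang et al. [16] search for the patch size. None of these fits mask boundaries to the image's evidence. By Lemma 5, a single-mask tiling such as that of [5] is not by itself a sound certificate in the every-classifier sense of Definition 1.

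Saliency-guided defenses [17, 18] have no certificate. PatchGuard [19] certifiably masks the feature window of highest evidence, but its classifier must have small receptive fields. We need small receptive fields only for placing masks. Input-dependent randomized smoothing [20, 21] faces a related soundness problem for $L_p$ attacks. To our knowledge, the cost of image-adaptive masks for black-box patch certification has not been studied.

### 6.2 Stable Selection

The recursion in Lemma 4 comes from private interior-point algorithms [9, 10], which also inspired the reproducible median of [22]. Those algorithms are randomized. Our deterministic requirement of a short output list is closer to list replicability [23], and the common threshold resembles the shifted rounding of [24]. The use of Ramsey's theorem to force dependence on ranks alone follows work on local algorithms [25] and private learning [12].

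## 7 Conclusion

Masks can be fitted to an image that the attacker partly controls, provided that each mask is placed without reading the patches it must cover. Stable selection lets such masks approach the precision of patch-sized masks with $k^4(\log^*n)^{O(1)}$ evaluations, where fixed masks need $\Omega(n^4)$. Some dependence on resolution is unavoidable in the worst case, and a public seed removes it in expectation.
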